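# Selecting and Ordering Clauses: Provably Correct Learning of Ground Logic Programs with Annotated Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system ALLPAD learns ground Logic Programs with Annotated Disjunctions (LPADs) by selecting from a set of candidate clauses. Its correctness theorem asserts that, under an acyclic language bias, a selection of cost 0 reproduces the input distribution. We show that the assertion is false, supply the missing condition, and prove two stronger results. First, for any set of candidates we give an integer program whose cost, at every feasible point, equals the Kullback–Leibler divergence of the selected program. Its optimum is as good as any locally stratified program built from the candidates. Second, if the candidates are acyclic, or recursive only through linear definite clauses, we compute in polynomial time a list of them that matches every program built from them, up to any prescribed precision. The list is exact whenever one of those programs is. It is represented by an LPAD with auxiliary atoms, and in the acyclic case it has a finite sample guarantee. Three hardness theorems show that the restrictions on output, recursion and stratification cannot simply be dropped.

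## 1 Introduction

Logic Programs with Annotated Disjunctions (LPADs) [27] describe a distribution over interpretations by means of clauses that choose one of their head atoms at random. Riguzzi posed the problem of recovering a ground LPAD from such a distribution and developed the systems LLPAD [22] and ALLPAD [23] for it. Both first collect *candidate* clauses, which have exactly one true head atom in every example where their body holds. Both then solve an NP-hard problem to select some of them.

The main theorem of [23], Theorem 6, asserts that ALLPAD is correct when the language bias allows only acyclic programs and the selection has cost 0. It does not cover recursion or positive cost, and it does not promise that an existing solution will be found. It is also false as stated (Example 1). In this paper we repair it (Corollary 1) and then address these limitations. Error is measured by the Kullback–Leibler divergence from the input distribution.

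- For **any** set of candidates, the procedure Select is correct at **every** cost: the cost of a feasible selection is exactly its error. The optimal selection is as good as every locally stratified program over the candidates (Theorem 2).
- For acyclic candidates, and more generally when recursion occurs only in linear definite clauses, the procedure Order runs in **polynomial time**. Up to any prescribed precision it is as good as **every** program over the candidates, and it is exact if one of them is (Theorem 3). It returns a list of candidates in which a clause is skipped when its head already holds. The list is an LPAD with auxiliary atoms, so it generally lies outside the language bias.
- For an acyclic bias and sampled data, Order competes with the programs in the bias whose clauses have exactly one true head atom whenever they apply. The number of examples needed is nearly linear in the number of their clauses and, up to lower order factors, logarithmic in the size of the bias (Theorem 4).

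We also show where these results stop. If the output must be a subset of the candidates, even rough approximation is NP-hard in the acyclic case (Theorem 5). With two recursive atoms in a body, the guarantee of Order is NP-hard to achieve (Theorem 6). With unrestricted negation, the existence of an exact selection is $\Sigma_2^p$-complete (Theorem 7).

Section 2 fixes the notation, and section 3 computes the probability of an interpretation. Section 4 contains the counterexample and the two procedures, whose guarantees are proved in section 5. Section 6 gives the hardness results. Earlier work is discussed in section 7, and section 8 concludes.

## 2 Preliminaries

### 2.1 LPADs

Let $A$ be a set of $n\ge1$ ground atoms. An *interpretation* is a subset of $A$. An LPAD is a finite set of clauses $C$ of the form

$$(h_1:p_1)\vee\dots\vee(h_k:p_k)\leftarrow B_C .$$

Here the $h_i$ are distinct atoms, the $p_i$ are non-negative with sum 1, and $B_C$ is a conjunction of literals. We write $H_C=\{h_1,\dots,h_k\}$ and $p_C(h_i)=p_i$. We call $C$ *definite* if $k=1$, even if its body contains negation.

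An LPAD is *locally stratified* if there is a ranking $r:A\to\mathbb N$ such that $r(h)\ge r(b)$ for each head atom $h$ and body atom $b$ of a clause, with strict inequality when $b$ is negated.

**Definition 1 (Recursion width).** An LPAD has *width at most $d$* if there is a ranking $r$ with the following properties. The head atoms of each clause $C$ have a common rank $r(C)$. The atoms of its body literals have smaller rank, except that a definite clause may have up to $d$ positive body literals of rank $r(C)$. A clause that uses the exception is *recursive*.

Width 0 is acyclicity as defined in [23, Definition 17]. We call programs of width at most 1 *linear*. A suitable ranking can be found in polynomial time. Draw arcs from body atoms to head atoms and, in both directions, between the atoms of each head, and number the strongly connected components in topological order. This works because every admissible ranking is constant on the components.

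### 2.2 Well Founded Semantics

An interpretation $I$ is a *stable model* of a normal program if it is the least model of the *reduct*. The reduct is obtained by deleting the rules that have a negative literal false in $I$, and then the remaining negative literals.

A set $Y$ of atoms is *unfounded* with respect to a partial interpretation if every rule with head in $Y$ has a false body literal or a positive body atom in $Y$. We use the following facts from [26] about the well founded partial model $M$ of a finite ground normal program.

- **W1.** If the body of a rule is true in $M$, so is its head. The atoms of a set that is unfounded with respect to $M$ are false in $M$.
- **W2.** If $M$ is two-valued, it is the unique stable model.
- **W3.** $M$ is computable in polynomial time, and it is two-valued if the program is locally stratified.

### 2.3 Semantics of LPADs

A random *selection* $\sigma$ chooses one head atom from each clause of $P$, independently and according to the annotations. Keeping only the chosen atoms gives a normal program $P_\sigma$. Let $\pi^*_P(I)$ be the probability that the well founded model of $P_\sigma$ is two-valued and equal to $I$.

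The program $P$ is *sound* if this model is two-valued for every $\sigma$. In that case $\pi_P^*$ is the distribution defined in [27]. Otherwise its total mass may be less than 1.

The data are a set $E$ of interpretations, the *examples*, with positive rational probabilities $\pi(I)$ that sum to 1. For a non-negative function $q$ on interpretations with total mass at most 1, let

$$D(\pi\|q)=\sum_{I\in E}\pi(I)\ln\frac{\pi(I)}{q(I)},\qquad \mathrm{Ent}(\pi)=\sum_{I\in E}\pi(I)\ln\frac1{\pi(I)} .$$

We write $D(P)$ for $D(\pi\|\pi^*_P)$. By Gibbs' inequality $D(\pi\|q)\ge0$, with equality iff $q=\pi$. If $q$ is a distribution, Pinsker's inequality gives $D(\pi\|q)\ge 2\,TV(\pi,q)^2$. Here $TV$ is the largest difference between the probabilities that the two distributions give to an event.

## 3 Properties of LPADs

Theorem 5 of [23] writes $\pi^*_P(I)$ as a product of annotations. It assumes local stratification and mutually exclusive bodies, and it requires knowing that $I$ is the model of some instance. We weaken the first two assumptions and replace the last by a condition that can be checked.

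A clause $C$ *applies* to $I$ if $B_C$ is true in $I$. It is *regular in $I$* if it does not apply, or if it has exactly one head atom in $I$. In the second case that atom is denoted by $h_C(I)$. If all the clauses of $P$ are regular in $I$, let

$$P(I,a)=\{C\in P : C \text{ applies to } I,\ h_C(I)=a\},\qquad W_P(I)=\prod_{C\in P,\ I\models B_C}p_C(h_C(I)).$$

**Definition 2 (Founded and certified interpretations).** Consider the following conditions on a level mapping $\ell:A\to\mathbb R$.

- **L1.** For each $a\in I$ there is $C\in P(I,a)$ such that $\ell(b)<\ell(a)$ for every atom $b$ occurring in $B_C$.
- **L2.** For each $C\in P$ that does not apply to $I$ and each $a\in H_C\setminus I$, some literal of $B_C$ is false in $I$ and its atom $b$ has $\ell(b)\le\ell(a)$.

We say that $I$ is *founded* in $P$ if some $\ell$ satisfies L1, and *certified* in $P$ if some $\ell$ satisfies both conditions.

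**Theorem 1.** *Let all the clauses of $P$ be regular in $I$.*

1. *$\pi^*_P(I)\le W_P(I)$, and $\pi_P^*(I)=0$ unless $I$ is founded.*
2. *$\pi^*_P(I)=W_P(I)$ if $I$ is certified, or if $I$ is founded and $P$ is sound.*
3. *If $P$ is locally stratified and $I$ is founded, then $I$ is certified.*

*Proof.* Let $\Sigma_I$ be the set of selections that choose $h_C(I)$ in every clause that applies to $I$. Its probability is $W_P(I)$.

(1) Suppose that $I$ is the well founded model of $P_\sigma$. By W2 it is stable. In particular it satisfies every rule, so $\sigma\in\Sigma_I$. For $a\in I$ let $\ell(a)\ge1$ be the stage at which $a$ is derived from the reduct, and let $\ell=0$ outside $I$. A rule that derives $a$ at that stage comes from a clause as required by L1.

(2) Fix $\sigma\in\Sigma_I$. We show that $I$ is the well founded model of $P_\sigma$.

Suppose that $I$ is founded and $P$ is sound. Then $I$ is a model of the reduct of $P_\sigma$. By L1 and induction on levels, each atom of $I$ is derivable from the reduct. So $I$ is stable, and W2 applies.

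Suppose instead that $I$ is certified. We prove by induction on the level that the well founded partial model $M$ agrees with $I$. Assume this below level $t$. By L1 and W1, the atoms of $I$ of level $t$ are true in $M$.

Let $Y$ be the set of the other atoms of level $t$. A rule of $P_\sigma$ with head in $Y$ comes from a clause that does not apply to $I$, because $\sigma\in\Sigma_I$. By L2 it has a literal false in $I$ whose atom $b$ has level at most $t$. If $b\in Y$, the literal is positive, since $b\notin I$. If $b\notin Y$, we already know that $M$ and $I$ agree on $b$, so the literal is false in $M$. Hence $Y$ is unfounded, and its atoms are false in $M$.

(3) Let $r$ be a stratification and let $\ell$ satisfy L1. Put $d(a)=|\{b\in I:\ell(b)\le\ell(a)\}|$ for $a\in I$, and $d(a)=0$ otherwise. Then $\ell'=(n+1)r+d$ satisfies L1. For L2, take any literal of $B_C$ that is false in $I$, with atom $b$. If it is positive, then $d(b)=0$ and $r(b)\le r(a)$. If it is negative, then $r(b)<r(a)$. In both cases $\ell'(b)\le\ell'(a)$. ∎

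**Definition 3 (Candidates).** A *candidate* is a clause $C$ that is regular in all the examples, applies to at least one, and has $p_C(h)=\pi(h\mid B_C)>0$ for all $h\in H_C$. The *weight* of $C$ and the *cost* of a set $Q$ of candidates are

$$w_C=\sum_{I\in E,\ I\models B_C}\pi(I)\ln\frac1{p_C(h_C(I))}\ \ge 0,\qquad cost(Q)=\sum_{C\in Q}w_C-\mathrm{Ent}(\pi).$$

All the clauses produced by the first three phases of ALLPAD, definite or not, are candidates. Exchanging the order of summation gives

$$cost(Q)=\sum_{I\in E}\pi(I)\ln\frac{\pi(I)}{W_Q(I)}. \tag{1}$$

Let the clauses of $P$ be regular in all the examples. We obtain a set $\hat P$ of candidates by dropping the clauses that apply to no example, annotating the others with the probabilities $\pi(h\mid B_C)$, and deleting the head atoms that receive 0. Given a set $K$ of candidates, we call $P$ a *program over $K$* if $\hat P\subseteq K$. In particular every subset of $K$, with arbitrary annotations, is a program over $K$.

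Regularity is automatic for the programs that ALLPAD looks for. Suppose that $D(P)<\infty$ and that clauses sharing a head atom never apply to the same example. Each example $I$ is then a stable model of some $P_\sigma$. If $C$ applies to $I$, its selected atom is in $I$. A second true atom in $H_C$ would have to be derived by another applicable clause, which is excluded.

**Lemma 1.** *If $P$ is a program over $K$ and $D(P)<\infty$, then every example is founded in $\hat P$, and $cost(\hat P)\le D(P)$.*

*Proof.* By Theorem 1(1) every example is founded in $P$. The clauses and head atoms used in L1 survive in $\hat P$, which gives the first claim. Since $\pi_P^*\le W_P$ on $E$,

$$D(P)\ge-\mathrm{Ent}(\pi)+\sum_{C\in P,\ \pi(B_C)>0}\pi(B_C)\sum_{h\in H_C}\pi(h\mid B_C)\ln\frac1{p_C(h)} .$$

By Gibbs' inequality, the term of $C$ is at least the weight of the candidate obtained from $C$. ∎

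## 4 Learning LPADs

The learning problem of [22, 23] asks for a program $P$, made of clauses allowed by a language bias, such that $\pi^*_P(I)=\pi(I)$ for all $I\in E$. This condition is equivalent to $D(P)=0$, and we call such a program a *solution*. We study the step that follows the search for clauses.

**Given:** the examples $E$, their probabilities $\pi$, and a finite set $K$ of candidates.

**Find:** a program built from $K$ whose divergence is as small as possible.

Running times are measured in the size of this input.

### 4.1 ALLPAD

Assume here that $|E|\ge2$. ALLPAD selects disjunctive candidates so that any two that share a head atom have mutually exclusive bodies on $E$. It minimizes

$$\kappa(Q)=\frac12\max_{I\in E}\epsilon_I+\frac1{2|E|}\sum_{I\in E}\epsilon_I,\qquad \epsilon_I=\left|\frac{\ln W_Q(I)}{\ln\pi(I)}-1\right| .$$

It then adds the definite clauses it has found, except those that share a head atom with a selected clause and apply to a common example with it. According to [23, Theorem 6], the result is a solution if the bias is acyclic and $\kappa=0$.

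*Example 1.* Give probability $1/4$ to each of the examples $\{a_i,b_i,c_j\}$, where $i,j\in\{1,2\}$. Allow as heads the nonempty subsets of each of the groups $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $\{c_1,c_2\}$. Allow as bodies the conjunctions of literals from earlier groups. This bias is acyclic. Let $Q$ be

$$(a_1:0.5)\vee(a_2:0.5).\qquad (b_1:0.5)\vee(b_2:0.5).$$

Then $W_Q(I)=1/4$ for each example, so $\kappa(Q)=0$. All the definite candidates have head $b_1$ or $b_2$, and they are discarded. The output derives no $c_j$, so it gives probability 0 to every example.

The bias does contain a solution: the two unconditional choices for $a$ and $c$, together with the clauses $b_i\leftarrow a_i$. The failure is also not just a matter of breaking ties. If only empty bodies and the first two groups of heads are allowed, $Q$ is the only selection with $\kappa=0$.

The proof in [23] compares the sum of $W_Q$ over the examples with its sum over the models of the instances of $Q$. That comparison presupposes that the examples are among those models, which is what had to be shown.

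### 4.2 Select

Select is a mixed integer program. It has a binary variable $x_C$ for each $C\in K$, and it minimizes

$$\sum_{C\in K}w_Cx_C-\mathrm{Ent}(\pi).$$

For each example $I$ there are real variables $\ell_{I,a}\in[0,n-1]$ and binary variables $y_{I,C}$ and $z_{I,a,b}$. The first group of constraints is, for each $a\in I$,

$$\begin{aligned}
&\textstyle\sum_{C\in K(I,a)}y_{I,C}\ge1,\\
&y_{I,C}\le x_C &&\text{for } C\in K(I,a),\\
&\ell_{I,a}\ge\ell_{I,b}+1-n(1-y_{I,C})&&\text{for } C\in K(I,a)\text{ and } b \text{ occurring in } B_C.
\end{aligned}\tag{2}$$

Let $F(I,C)$ be the set of atoms of the literals of $B_C$ that are false in $I$. The second group is

$$\begin{aligned}
&\textstyle\sum_{b\in F(I,C)}z_{I,a,b}\ge x_C&&\text{for } C\text{ not applying to } I\text{ and } a\in H_C\setminus I,\\
&\ell_{I,a}\ge\ell_{I,b}-n(1-z_{I,a,b})&&\text{for } a,b\in A.
\end{aligned}\tag{3}$$

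The program has polynomially many variables and constraints, and it does not impose mutual exclusion.

Conditions L1 and L2 depend only on the order of the levels, so the levels can always be taken in $\{0,\dots,n-1\}$. Thus the indicator vector of $Q\subseteq K$ extends to a solution of (2) iff every example is founded in $Q$. It extends to a solution of (2) and (3) iff every example is certified in $Q$. We call $Q$ *feasible* if it extends to a solution of the constraints in force.

### 4.3 Order

Let $K$ have a ranking $r$ as in Definition 1, and let $K_0$ be the set of its non-recursive clauses.

**Definition 4 (Lists).** A *list* $\Lambda=(C_1,\dots,C_t)$ is a sequence of distinct clauses of $K_0$ with non-decreasing ranks. A *run* of $\Lambda$ starts from $J_0=\emptyset$ and obtains $J_j$ from $J_{j-1}$ in two steps.

1. If $C_j$ applies to $J_{j-1}$ and $H_{C_j}\cap J_{j-1}=\emptyset$, then $C_j$ *fires*: one head atom is drawn according to the annotations and added.
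2. The resulting set is closed under the recursive candidates of rank $r(C_j)$.

We write $q_\Lambda$ for the distribution of $J_t$, and $D(\Lambda)$ for $D(\pi\|q_\Lambda)$.

A list is represented by an LPAD of polynomial size. Take copies $a^0,\dots,a^t$ of each atom, identify $a^t$ with $a$, and let $B^j$ be the body $B$ written with the $j$-th copies. For $j=1,\dots,t$, with $C=C_j$, include the clauses

$$\begin{aligned}
\textstyle\bigvee_{h\in H_C}(h^j:p_C(h))&\leftarrow B_C^{j-1},\ \textstyle\bigwedge_{h\in H_C}\neg h^{j-1},\\
a^j&\leftarrow a^{j-1}&&\text{for } a\in A,\\
a^j&\leftarrow B^j&&\text{for each recursive candidate } a\leftarrow B\text{ of rank } r(C).
\end{aligned}$$

Ordering the atoms $a^j$ lexicographically by $(j,r(a))$ shows that this program is locally stratified. It is acyclic if $K$ is. By induction on $j$, the true $j$-th copies form the set $J_j$. So the program induces $q_\Lambda$ on the original atoms.

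From now on in this section, let $K$ be linear. For an example $I$, draw an arc from $b$ to $a$ if some recursive candidate applies to $I$, has head $a$, and has $b$ as its body atom of rank $r(a)$. Write $b\leadsto_I a$ if there is a path, possibly empty, from $b$ to $a$.

Let $\Omega=\{(I,a):I\in E,\ a\in I\}$, $N=|\Omega|$ and $\gamma_N=\sum_{i=1}^N1/i$. A clause $C\in K_0$ *covers* $e=(I,a)\in\Omega$ if it applies to $I$ and $h_C(I)\leadsto_I a$. For such $C$ and $e$, put

$$c(C,e)=\begin{cases}\pi(I)\ln(1/p_C(a))&\text{if } h_C(I)=a,\\ 0&\text{otherwise.}\end{cases}$$

The sum of $c(C,e)$ over the pairs covered by $C$ is $w_C$.

A *fractional cover* is a vector $x\ge0$, indexed by $K_0$, such that

$$X_e:=\sum_{C\text{ covers }e}x_C\ge1\qquad\text{for all } e\in\Omega .$$

Its cost is $cost(x)=\sum_Cw_Cx_C-\mathrm{Ent}(\pi)$. The procedure Order, shown in Figure 1, finds a fractional cover by linear programming and rounds it to a list. The parameter $\lambda\ge0$ penalizes the length of the list, and $\eta>0$ is the precision. Both are rational.

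**Fig. 1.** Function Order$(E,\pi,K,\lambda,\eta)$

> 1. Whenever $C$ covers $e$, compute a rational $c'(C,e)$ with $0\le c'(C,e)-c(C,e)\le\eta/(1+N|K|)$. Let $w'_C$ be the sum of $c'(C,e)$ over the pairs covered by $C$.
> 2. Find a fractional cover $x$ that minimizes $\sum_C(w'_C+\lambda\gamma_N)x_C$. Fail if there is none.
> 3. Let $X=\sum_Cx_C$ and $\phi_e=X_e^{-1}\sum_{C\text{ covers }e}x_C\,c'(C,e)$.
> 4. Set $V:=\Omega$ and let $\Lambda$ be empty. Write $V_C$ for the set of pairs of $V$ covered by $C$. While $V\neq\emptyset$, choose $C\in K_0$ with $V_C\ne\emptyset$ and
> $$\lambda+\sum_{e\in V_C}c'(C,e)\le\sum_{e\in V_C}\Big(\phi_e+\frac{\lambda X}{|V|}\Big),\tag{4}$$
> append $C$ to $\Lambda$, and set $V:=V\setminus V_C$.
> 5. Sort $\Lambda$ by rank, keeping the order within each rank, and return it.

*Example 2.* Let $\pi$ be uniform on the six examples $\{a_i,b_j\}$, where $i\in\{1,2,3\}$ and $j\in\{1,2\}$. Let $K$ consist of the uniform choice $R$ among the $a_i$ and the three clauses

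$$G_i=(b_1:0.5)\vee(b_2:0.5)\leftarrow\neg a_i .$$

A program of finite divergence needs $R$ and two of the $G_i$, so its divergence is at least $\frac13\ln2$. On the other hand, $x_R=1$ and $x_{G_i}=1/2$ define a fractional cover of cost 0, and the list $(R,G_1,G_2)$ reproduces $\pi$.

## 5 Correctness

We begin with arbitrary candidates, which may contain recursion through negation.

**Theorem 2 (Correctness of Select).** *Let $K$ be any finite set of candidates.*

1. *Every feasible $Q$ satisfies $D(Q)=cost(Q)$. In particular $Q$ is a solution iff its cost is 0, and then $Q$ is sound.*
2. *For every locally stratified program $P$ over $K$ with $D(P)<\infty$, there is a feasible $Q$ with $cost(Q)\le D(P)$.*
3. *If all the subsets of $K$ are sound, constraints (3) may be omitted. Part 1 then still holds, and part 2 holds without the assumption of local stratification.*

*Proof.* If $Q$ is feasible, every example is certified. So $\pi^*_Q=W_Q$ on $E$ by Theorem 1(2), and equation (1) gives $D(Q)=cost(Q)$. If $Q$ is a solution, the selections with a two-valued model have total probability 1. Every selection has positive probability, so $Q$ is sound.

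For part 2, take $Q=\hat P$. By Lemma 1 its cost is at most $D(P)$ and every example is founded in it. It inherits the stratification of $P$, so every example is certified by Theorem 1(3).

For part 3, feasibility means that the examples are founded. Use the second alternative of Theorem 1(2) for the first claim, and Lemma 1 for the second. ∎

Part 1 also holds when the solver is stopped at a time limit with a feasible point. For ALLPAD's own cost, we obtain the corrected form of [23, Theorem 6].

**Corollary 1.** *Let $|E|\ge2$ and let $Q$ be the output of ALLPAD, under any language bias. If $\kappa(Q)=0$, then $Q$ is a solution iff it is sound and every example is founded in it. For acyclic $Q$, this means that $Q(I,a)\ne\emptyset$ for all $I\in E$ and $a\in I$. Whatever the cost, the same conditions imply $D(Q)\le2\kappa(Q)\,\mathrm{Ent}(\pi)$.*

*Proof.* A solution is sound by the argument above, and the examples are founded in it by Theorem 1(1). Conversely, these conditions give $\pi_Q^*=W_Q$ on $E$. Moreover

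$$\ln\frac{\pi(I)}{W_Q(I)}\le\epsilon_I\ln\frac1{\pi(I)}\le2\kappa(Q)\ln\frac1{\pi(I)},$$

and averaging over $I$ gives the bound. An acyclic program is sound, and its ranking satisfies L1 as soon as all the sets $Q(I,a)$ are nonempty. ∎

We now turn to Order. The first lemma computes the divergence of a list, and the second analyzes the rounding.

**Lemma 2.** *Let $K$ be linear. Let $\Lambda$ be a list whose clauses cover $\Omega$, and let $f(e)$ be the first of them that covers $e$. Then, for each example $I$, $q_\Lambda(I)$ is the product of the numbers $p_{f(I,a)}(a)$ over the $a\in I$ such that $h_{f(I,a)}(I)=a$. Consequently*

$$D(\Lambda)=\sum_{e\in\Omega}c(f(e),e)-\mathrm{Ent}(\pi).$$

*Proof.* Fix $I$. Let $T_j$ be the set of $a\in I$ such that one of $C_1,\dots,C_j$ covers $(I,a)$. Then $T_0=\emptyset$, $T_t=I$, and each $T_j$ is closed under $\leadsto_I$. Suppose that a run has reached $J_{j-1}=T_{j-1}$, and let $C=C_j$.

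A clause covers only atoms of its own rank, and the list is sorted. So $T_{j-1}$ and $I$ agree on the atoms of rank below $r(C)$. This has two consequences.

First, $C$ applies to $T_{j-1}$ iff it applies to $I$. If it does, $h_C(I)$ is the only head atom that can be in $T_{j-1}$. Hence $C$ fires iff it applies to $I$ and $h_C(I)\notin T_{j-1}$. The last condition says that $C=f(I,h_C(I))$.

Second, let $T_{j-1}\subseteq J\subseteq I$. A recursive candidate of rank $r(C)$ applies to $J$ iff it applies to $I$ and its body atom of rank $r(C)$ is in $J$. Its head is then in $I$ by regularity. So on such a set $J$, the second step of Definition 4 is closure under $\leadsto_I$ at rank $r(C)$.

It follows that $J_j=T_j$ if $C$ does not fire, or if it fires and draws $h_C(I)$. Any other draw adds an atom outside $I$, which is never removed. Thus exactly one run ends in $I$, and its probability is the stated product. Taking logarithms and averaging over $I$ gives the formula for $D(\Lambda)$. ∎

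**Lemma 3.** *In step 4 of Order, a suitable clause always exists. The returned list covers $\Omega$ and satisfies*

$$\sum_{e\in\Omega}c'(f(e),e)+\lambda|\Lambda|\le\sum_C(w'_C+\lambda\gamma_N)x_C .$$

*Proof.* Multiply both sides of (4) by $x_C$ and sum over the clauses with $V_C\neq\emptyset$. The left sides add up to at most $\lambda X+\sum_{e\in V}X_e\phi_e$. The right sides add up to

$$\sum_{e\in V}X_e\Big(\phi_e+\frac{\lambda X}{|V|}\Big)\ge\sum_{e\in V}X_e\phi_e+\lambda X .$$

The multipliers are not all zero, so (4) holds for at least one of these clauses.

Each iteration removes at least one pair from $V$, and no clause is chosen twice. When $C$ is chosen, $V_C$ is the set of pairs for which $C$ is the first covering clause. Step 5 does not change this, because all the clauses that cover a given pair have the same rank. Summing (4) over the iterations gives

$$\sum_ec'(f(e),e)+\lambda|\Lambda|\le\sum_e\phi_e+\lambda X\sum_{\text{iterations}}\frac{|V_C|}{|V|}.$$

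Since $X_e\ge1$ and $c'\ge0$, we have $\sum_e\phi_e\le\sum_Cw'_Cx_C$. Each ratio $|V_C|/|V|$ is at most the sum of $1/i$ over $|V|-|V_C|<i\le|V|$. So the ratios add up to at most $\gamma_N$. ∎

**Theorem 3 (Correctness and completeness of Order).** *Let $K$ be a linear set of candidates, for instance an acyclic one. Order runs in time polynomial in the bit size of its input, and it has the following properties.*

1. *If a fractional cover exists, Order returns a list $\Lambda$, and every fractional cover $x$ satisfies*
$$D(\Lambda)+\lambda|\Lambda|\le cost(x)+\lambda\gamma_N\sum_Cx_C+\eta .$$
2. *If $P$ is a program over $K$ with $D(P)<\infty$, then Order succeeds and*
$$D(\Lambda)+\lambda|\Lambda|\le D(P)+\lambda\gamma_N|P|+\eta .$$
*In particular, $D(\Lambda)\le D(P)+\eta$ when $\lambda=0$.*
3. *Let $\Delta$ be the least common denominator of the $\pi(I)$, and take $\lambda=0$ and $\eta=\Delta^{-2n-2}$. If some program over $K$ is a solution, or if some fractional cover has cost 0, then $q_\Lambda=\pi$.*

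*Proof.* Logarithms can be approximated, and rational linear programs solved, in polynomial time. Step 4 has at most $N$ iterations.

(1) Truncating the coordinates of a fractional cover at 1 leaves a fractional cover and does not increase the right side. So assume $x\le1$. Then $\sum_Cw'_Cx_C\le\sum_Cw_Cx_C+\eta$. The claim follows from Lemmas 2 and 3, from $c\le c'$, and from the optimality of the cover found in step 2.

(2) By Lemma 1, each example $I$ is founded in $\hat P$, say with levels $\ell$. We show by induction on $\ell(a)$ that some clause of $\hat P\cap K_0$ covers $(I,a)$. If the clause that L1 provides for $a$ is not recursive, it covers $(I,a)$. If it is recursive, its body atom $b$ of rank $r(a)$ is in $I$, has smaller level, and satisfies $b\leadsto_Ia$. A clause that covers $(I,b)$ then covers $(I,a)$.

So the indicator vector of $\hat P\cap K_0$ is a fractional cover. Its cost is at most $cost(\hat P)\le D(P)$, and its coordinates sum to at most $|P|$. Apply part 1.

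(3) By parts 1 and 2, $D(\Lambda)\le\eta$. Each annotation is a ratio of positive integers not exceeding $\Delta$. By Lemma 2, $q_\Lambda(I)$ is a product of at most $n$ annotations. So if $q_\Lambda(I)\ne\pi(I)$ for some example $I$, the two differ by at least $\Delta^{-n-1}$. Pinsker's inequality would then give $D(\Lambda)\ge2\eta$, a contradiction. ∎

Thus, once the cost and the constraints are chosen as above, cost 0 suffices for exact learning even at a fractional point.

In practice $\pi$ is often the empirical distribution of a sample. The next theorem shows that the list then generalizes. Let $L$ be a fixed, nonempty, acyclic set of unannotated clauses, each with at most $k$ head atoms. Draw $I_1,\dots,I_m$ independently from a distribution $\mu$, and let $\pi$ be their empirical distribution. Obtain $K$ from the clauses of $L$ that are regular in all the $I_i$, in the same way as $\hat P$ is obtained from $P$. Run Order with

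$$\beta=\left\lceil\log_2\big(2|L|(m+1)^k\big)\right\rceil,\qquad\lambda=\frac{2\beta}{m},\qquad\eta=\frac1m .$$

**Theorem 4 (Learning from samples).** *Let $P$ be obtained by annotating $s$ clauses of $L$ that are regular throughout the support of $\mu$, and let $D(\mu\|\pi^*_P)<\infty$. Then Order succeeds, and its output satisfies*

$$\mathbb E\big[TV(\mu,q_\Lambda)^2\big]\le D(\mu\|\pi^*_P)+\frac{2\beta s\,(1+\ln(mn))+3}{m}.$$

*Proof.* For every sample, $P$ is a program over $K$ with $D(P)<\infty$, and $N\le mn$. Add $\sum_I\pi(I)\ln(\mu(I)/\pi(I))$ to both sides of Theorem 3(2) and take expectations. This gives

$$\mathbb E\Big[\frac1m\sum_i\ln\frac{\mu(I_i)}{q_\Lambda(I_i)}+\lambda|\Lambda|\Big]\le D(\mu\|\pi_P^*)+\lambda s(1+\ln(mn))+\frac1m.\tag{5}$$

The rest is the standard argument for minimum description length estimators, which goes back to [1]. A candidate is determined by a clause of $L$ and at most $k$ counts in $\{0,\dots,m\}$. Let $\mathcal F$ be the family of lists that are output on some sample of size $m$. It has at most $(|L|(m+1)^k)^t$ members of length $t$, so $\sum_{\Gamma\in\mathcal F}e^{-\beta|\Gamma|}\le2$. There are no recursive candidates, so $q_\Gamma$ depends on $\Gamma$ alone.

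For $\Gamma\in\mathcal F$, let

$$\rho_\Gamma=\sum_I\sqrt{\mu(I)q_\Gamma(I)}>0,\qquad Z_\Gamma=\rho_\Gamma^{-m}\prod_i\sqrt{\frac{q_\Gamma(I_i)}{\mu(I_i)}} .$$

For each fixed $\Gamma$, $Z_\Gamma$ has mean 1. Bounding the term of the output by the sum over $\mathcal F$ gives $\mathbb E[e^{-\beta|\Lambda|}Z_\Lambda]\le2$. By Jensen's inequality, $\mathbb E[\ln Z_\Lambda-\beta|\Lambda|]\le\ln2$.

Multiplying by $2/m$ shows that $\mathbb E[-2\ln\rho_\Lambda]$ exceeds the left side of (5) by at most $(2\ln2)/m$. Finally, $TV(\mu,q_\Lambda)^2\le1-\rho_\Lambda^2\le-2\ln\rho_\Lambda$, where the first inequality follows from Cauchy–Schwarz. ∎

## 6 Language Biases

In this section we examine three restrictions of section 5: the use of lists, linearity, and local stratification.

For the first we use a theorem of Petrank [21]. There is $\delta>0$ for which it is NP-hard to distinguish instances of 3-dimensional matching that have a perfect matching from those in which every matching covers at most a fraction $1-\delta$ of the elements.

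**Theorem 5.** *For acyclic, negation-free sets $K$ of candidates, it is NP-hard to distinguish the following two cases:*

1. *some subset of $K$ is a solution;*
2. *every program $P$ over $K$ has $D(P)\ge\frac{\delta}{4}\ln|E|$.*

*Proof.* Take a matching instance with elements $1,\dots,\nu$. Let $\pi$ be uniform on the $\nu^2$ examples

$$\{a_v,g_i\}\cup\{b_T:T\text{ is a triple containing }v\},\qquad 1\le v,i\le\nu .$$

The candidates are

$$R=\bigvee_v(a_v:1/\nu),\qquad b_T\leftarrow a_v\ \ (v\in T),\qquad G_T=\bigvee_i(g_i:1/\nu)\leftarrow b_T .$$

All the examples are founded in $Q\subseteq K$ iff $Q$ contains $R$, all the definite candidates, and the clauses $G_T$ for a family $\mathcal T$ that covers all the elements. In that case

$$cost(Q)=\ln\nu+\frac{3|\mathcal T|}{\nu}\ln\nu-2\ln\nu=\varepsilon\ln\nu,\qquad\text{where } \varepsilon=\frac{3|\mathcal T|}\nu-1 .$$

A perfect matching therefore gives a solution, by Theorem 2(3).

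Conversely, take a covering family $\mathcal T$. For each element, delete all but one of the triples that contain it. At most $\varepsilon\nu$ triples are deleted, and what remains is a matching that covers at least $(1-2\varepsilon)\nu$ elements. So in a negative instance $\varepsilon\ge\delta/2$. Lemma 1 and $|E|=\nu^2$ now give case 2. ∎

**Theorem 6.** *Consider inputs with two examples and a negation-free set $K$ of width at most 2, such that $\min_{Q\subseteq K}D(Q)<\infty$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always returns a list with $D(\Lambda)<\min_{Q\subseteq K}D(Q)+\ln2$.*

*Proof.* We reduce from minimum set cover. Let the nonempty sets $S_1,\dots,S_k$ cover $\{1,\dots,\nu\}$, and let $\tau$ be the size of a smallest cover. The candidates are the $k$ *coins* $(s(i,0):0.5)\vee(s(i,1):0.5)$ and, for $o\in\{0,1\}$, the clauses

$$\begin{aligned}
u(v,o)&\leftarrow s(i,o)\quad(v\in S_i),&\qquad z(1,o)&\leftarrow u(1,o),\\
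z(v,o)&\leftarrow z(v-1,o),u(v,o)\quad(1<v\le\nu),&\qquad s(i,o)&\leftarrow z(\nu,o).
\end{aligned}$$

The example $I_o$ consists of all the atoms with last argument $o$, and it has probability $1/2$. All the atoms have the same rank, and all the definite clauses are recursive.

A set of atoms $s(i,o)$ generates $I_o$ through the definite clauses iff the corresponding sets form a cover. So the definite clauses and the coins of a smallest cover form a program with divergence $(\tau-1)\ln2$.

Now let $D(\Lambda)<\tau\ln2$. The only run that can end in $I_o$ is the one in which every coin that fires draws $o$. Since $D(\Lambda)$ is finite, this run does end in $I_o$, so the $\tau_o$ coins that fire in it form a cover. We have

$$D(\Lambda)=\Big(\frac{\tau_0+\tau_1}2-1\Big)\ln2 ,$$

and hence $\min(\tau_0,\tau_1)\le\tau$. Simulating the two runs yields a smallest cover. ∎

**Theorem 7.** *For unrestricted sets $K$ of candidates, deciding whether some subset of $K$ is a solution is $\Sigma_2^p$-complete.*

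*Proof.* By Theorem 1 and the argument for Theorem 2(1), $Q\subseteq K$ is a solution iff it is sound, every example is founded in it, and $W_Q=\pi$ on $E$. We can guess $Q$ and the levels, and soundness is in coNP by W3. This proves membership.

For hardness, let $\varphi$ be a CNF formula in variables $\xi_1,\dots,\xi_\nu$ with $k$ nonempty clauses, and let $2\le p\le\nu$. It is $\Sigma_2^p$-hard to decide whether some assignment to $\xi_1,\dots,\xi_p$ has no extension that satisfies $\varphi$ [25].

Let $K$ contain the uniform choice $R$ among the atoms $e_0,e_1,\dots,e_\nu,e_*$, and the clauses

$$\begin{aligned}
&g_j\leftarrow e_0.\quad g_j\leftarrow e_j.\quad t_j\leftarrow e_*.\quad f_j\leftarrow e_*.&&(1\le j\le\nu)\\
&(t_j:0.5)\vee(f_j:0.5)\leftarrow g_j,\neg v.&&(1\le j\le\nu)\\
&c_i\leftarrow t_j.&&(\xi_j\text{ is a literal of clause } i)\\
&c_i\leftarrow f_j.&&(\neg\xi_j\text{ is a literal of clause } i)\\
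&m_j\leftarrow e_j.\quad m_j\leftarrow t_j.\quad m_j\leftarrow f_j.&&(1\le j\le p)\\
&s\leftarrow c_1,\dots,c_k,m_1,\dots,m_p.\qquad v\leftarrow e_0,\neg s.
\end{aligned}$$

With $\theta=1/(\nu+2)$, the examples are:

- $I_0=\{e_0,v,g_1,\dots,g_\nu\}$, with probability $\theta$;
- $I_*$, which consists of $e_*$, $s$ and all the atoms $t_j,f_j,c_i,m_j$, with probability $\theta$;
- for each $j$ and each $o\in\{t_j,f_j\}$, an example with probability $\theta/2$. It consists of $e_j$, $g_j$, $o$, the atoms $c_i$ such that $c_i\leftarrow o$ is in $K$, and $m_j$ if $j\le p$.

Every clause of $K$ is a candidate. In particular, the choice between $t_j$ and $f_j$ applies only to the two examples that contain $e_j$. The clause for $s$ applies only to $I_*$, because $p\ge2$.

Call $Q\subseteq K$ *full* if it contains every clause whose head is not an $m_j$ and, for each $j\le p$, at least one of $m_j\leftarrow t_j$ and $m_j\leftarrow f_j$. Each clause of the first kind is the only member of some $K(I,a)$, and the two clauses for $m_j$ form $K(I_*,m_j)$. So every solution is full. Conversely, if $Q$ is full and contains the clauses $m_j\leftarrow e_j$, then all the examples are founded and $W_Q=\pi$ on $E$.

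It remains to decide when a full $Q$ is sound. A selection defines an assignment $\alpha$, in which $\xi_j$ is true iff $t_j$ is selected. Say that $Q$ *admits* $\alpha$ if, for each $j\le p$, it contains $m_j\leftarrow o$ for the selected atom $o\in\{t_j,f_j\}$. There are three cases.

- $R$ does not select $e_0$. Then $e_0$ and $v$ are false. What remains of the instance is free of negation, so the well founded model is two-valued.
- $R$ selects $e_0$, and $\alpha$ falsifies $\varphi$ or is not admitted. The other head atoms of $R$ are false, and so are the unselected atoms among the $t_j$ and $f_j$. Hence some $c_i$ or $m_j$ is false. Then $s$ is false, $v$ is true, and the well founded model is $I_0$.
- $R$ selects $e_0$, and $\alpha$ satisfies $\varphi$ and is admitted. Then $I_0$ is stable. So is the set consisting of $e_0$, $s$, the selected atoms among the $t_j$ and $f_j$, and all the $g_j,c_i,m_j$. By W2 the well founded model is not two-valued.

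Thus a full $Q$ is sound iff it admits no satisfying assignment. A full $Q$ admits all the extensions of at least one assignment to $\xi_1,\dots,\xi_p$. So a solution yields such an assignment with no satisfying extension. Conversely, given such an assignment, remove from $K$ the $p$ clauses $m_j\leftarrow o$ that disagree with it. The result is a solution. ∎

Consequently, unless $\Sigma_2^p=\mathrm{NP}$, constraints (2) and (3) cannot be replaced by mixed integer linear constraints, constructible in polynomial time, that preserve Theorem 2(1) and have a feasible point of cost 0 whenever some subset of $K$ is a solution. A feasible point with $W_Q=\pi$ on $E$ would be an NP certificate for the problem of Theorem 7.

## 7 Related Works

The closest works are those of Riguzzi [22, 23]. The learning problem, the conditions on candidates, their annotation by conditional probabilities and the product $W_P$ all come from there, as does the use of integer programming to select clauses.

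Later structure learners for LPADs, such as that of Meert, Struyf and Blockeel [20] and SLIPCOVER [2], handle larger classes of programs by heuristic search guided by likelihood. Faria, Cozman and Mauá [8] study exact score maximization for restricted acyclic programs. Rückschloß and Weitkämper [24] reconstruct acyclic proper positive ProbLog programs in normal form from their dependency graph and exact distribution. Their class allows noisy-or combinations of clauses and is incomparable with ours. We know of no earlier polynomial time guarantee against the best program over an arbitrary acyclic set of LPAD candidates.

Condition L1 adapts the well-supported models of Fages [6], and L2 adapts the description of the well founded semantics by level mappings [11]. Levels were encoded in mixed integer programs for answer set programming in [19]. The decomposition of log-likelihood into local weights is standard for Bayesian networks, where it underlies the integer programs of [5, 12]. Theorem 2 combines these ideas. Stable models are due to Gelfond and Lifschitz [10], and the complexity of inference in cyclic probabilistic programs is studied in [4].

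Lists are related to probabilistic decision lists [15, 28]. Skipping a clause whose head already holds is the rule of the standard chase in database theory [7]. Step 4 of Order is a deterministic form of the rounding of Kleinberg and Tardos [17], also known through exponential clocks [3]. The factor $\gamma_N$ comes from the classical analysis of greedy set cover [13], and we rely on the polynomial solvability of linear programs [16] and the hardness of set cover [14]. What we add is that this rounding preserves the likelihood guarantee for whole interpretations, even with partially overlapping heads and linear recursion.

For the prediction of a single label, the specialist algorithms of Freund, Schapire, Singer and Warmuth [9], which extend weighted majority [18], already compete efficiently with the best partition of the instances into given rules. They predict with a weighted mixture and pay an additive regret. Theorem 3 returns one fixed order of the clauses, does not need the atoms to be grouped into variables, and is exact when a solution exists. The statistical part of Theorem 4 follows Barron and Cover [1]. The new point there is that an estimator with this guarantee can be computed in polynomial time.

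## 8 Conclusion and Future Works

Zero cost in ALLPAD does not imply correctness, because the examples must also be derivable from the selected clauses. Once this is enforced, clause selection is correct for every set of candidates and at every cost, and it is complete for locally stratified programs over the candidates. For linear sets of candidates, ordering the clauses gives correctness and completeness in polynomial time, while choosing a subset of them is NP-hard even approximately.

Our guarantees are relative to the candidates supplied, so they do not recover clauses missed by an incomplete search. They concern ground programs with regular clauses, and the procedures have not been tested experimentally. Natural next steps are to compete with general noisy-or programs, and to determine whether Theorem 3 extends to disjunctive clauses with one recursive body atom.
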